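# A Short Proof of the Cache Miss Bounds for Multithreaded Computations Under General Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole and Ramachandran bounded the caching cost of fork-join computations when the scheduler may steal any queued task. We derive both of their main theorems from one fact: with $S$ steals, the sequential execution splits into at most $2S+1$ intervals, each executed by at most two processors. For series-parallel computations this gives at most $2Q+4S\cdot M/B$ misses, where $Q$ is the sequential cost, $M$ the cache size and $B$ the block size. Their refined bound for cache-compliant HBP algorithms follows, under their data layout conditions, by counting the blocks an interval accesses. As in the original analysis, replacement is optimal, false sharing is not counted, and the relocation of execution stacks is treated separately.

## 1 Introduction

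When a multithreaded computation runs on processors with private caches, moving a task between processors causes extra cache misses. This cost is well understood for work stealing, which always moves the oldest task in a queue [1, 2, 3, 7]. Cole and Ramachandran [5] obtained comparable bounds for *general* schedulers, which may move any queued task. They proved one theorem for all series-parallel computations and a sharper one for a class of hierarchical balanced parallel (HBP) algorithms that includes matrix multiplication and FFT.

In this paper we give a short common proof of the two theorems.

### 1.1 Related Work

Blumofe et al. [2] showed that work stealing breaks the sequential execution into $O(S)$ intervals, each executed by one processor at an extra cost of at most $M/B$ misses; see also Acar et al. [1]. Frigo and Strumpen [7] and Cole and Ramachandran [3] sharpened this by bounding the cost of short intervals more carefully. Gu et al. [8] later simplified the analysis of randomized work stealing and improved several cache bounds for it, but left other schedulers aside.

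Under a general scheduler, one steal can make the sequential order alternate between processors arbitrarily often. The only treatment of this that we know is [5]. It builds starting, finishing and pseudo task kernels one steal at a time, and splits and merges them to prove the first theorem. For the second theorem it analyzes each kind of kernel, separates local from remote steals, and redistributes charges among three kinds of special tasks.

We retain three ideas from [5]: two processors sharing an interval at most double its cost; overhead can be charged to $O(S)$ possibly nested tasks using geometric decay; and the top of a balanced fork tree should be counted apart from its bottom. The cache simulation in Lemma 5.2 is that of [2], and the reduction to arbitrary intervals is in the spirit of [7]. Our *runs* correspond to the working phases of Lifflander et al. [9].

### 1.2 Overview of the Proof

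A run is the work a processor does from a steal until it is next idle. The new step is to cut the sequential order where runs begin and end. Runs are disjoint connected subgraphs, and a series-parallel task has only one entry and one exit. It follows that at most two runs meet any resulting interval.

The first theorem is then immediate. The second reduces to a statement about arbitrary disjoint intervals of the sequential execution, in which the scheduler plays no part. No classification of steals or kernels is needed.

*Organization of the Paper.* Section 2 states the theorems, and Sections 3 and 4 describe the computations and the scheduler. Sections 5 and 6 contain the two proofs. Appendix A treats the relocation of execution stacks.

## 2 The Main Theorems

Each processor has a private cache of $M$ words, organized in blocks of $B$ words. Caches start empty and use optimal offline replacement. Invalidations by other processors are not counted. We write $Q$ for the number of misses in the sequential execution and $C(S)$ for the total in a given parallel execution with $S$ steals.

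A node is taken to access the same blocks in both executions. In [5], the further constant factor due to relocated execution stacks is quoted from [4], under a regularity assumption on $Q$. Appendix A gives a direct argument for that correction.

**Theorem 2.1.** *Every execution of a series-parallel computation under a general scheduler satisfies*
$$C(S)\le 2Q+4S\cdot M/B.$$

The second theorem uses the following notions from [5]. The *size* $|\tau|$ of a task is the number of distinct data items that it accesses and that are declared outside it.

**Definition (HBP task).** A *BP task* is a binary fork tree followed by the mirror-image join tree. Each node does $O(1)$ work, and subtask sizes shrink by a constant factor from parent to child. A *Type 1* task is a sequence of $O(1)$ BP tasks. For $k\ge2$, a *Type $k$* task is a sequence of $O(1)$ *constituents*. Each is a BP task, a task of lower type, or a collection of recursive instances placed between a binary fork tree and its join tree.

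We regard a Type 1 constituent as $O(1)$ BP constituents. The *calls* of $\tau$ are its recursive instances and its remaining lower-type constituents. The *recursive tasks* are the whole computation, its calls, their calls, and so on.

**Definition (Extended size).** $x(\tau)$ is $|\tau|$ plus the sizes of all BP constituents and calls of $\tau$.

**Definition (Cache-compliant).** An HBP algorithm is *cache-compliant* if, for a constant $\alpha<1$, each recursive task $\tau$ calls $O(|\tau|)$ recursive instances, and each such instance $\sigma$ has $|\sigma|\le\alpha|\tau|$ and $x(\sigma)\le\alpha\, x(\tau)$.

**Theorem 2.2.** *Let a cache-compliant Type $k$ HBP algorithm obey the data layout conditions of Section 6.1, and let it be executed under a general scheduler.*

*(i) If $k=1$, then $C(S)=O(Q+S\cdot B)$.*

*(ii) If $k\ge2$, there are $l\le4S$ distinct recursive tasks $\tau_1,\dots,\tau_l$, of types between $2$ and $k$, such that*
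$$C(S)\le 2Q+O\Big(\sum_{i=1}^{l}\frac{x(\tau_i)}{B}+S\cdot B\Big).$$

The hidden constants depend only on the algorithm. Applications to specific algorithms are worked out in [5].

## 3 Scheduling Parallel Tasks

A series-parallel dag is built from single nodes by two operations.

- The *series* composition of $u_1$ and $u_2$ adds an edge from the last node of $u_1$ to the first node of $u_2$. Its sequential order is $u_1,u_2$.
- The *parallel* composition adds a fork node with edges to the first nodes of $u_1$ and $u_2$, and a join node with edges from their last nodes. Its sequential order is fork, $u_1$, $u_2$, join. We call $u_1$ and $u_2$ the left and right *branches*.

Fix such a construction of the computation, and call every dag that arises in it a *task*. Any two tasks are nested or disjoint. Number the nodes $1,\dots,N$ in sequential order. The construction gives the following.

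**Fact 3.1.** *Every edge leads to a larger node, and every task is an interval. Edges enter a task only at its first node and leave it only from its last node.*

## 4 General Schedulers

The scheduling rules are those of [5]. At a fork, a processor puts the right branch at the rear of its queue and proceeds with the left branch. A join is executed by the processor that reaches it second. A processor that cannot proceed takes the task at the rear of its own queue, and is idle if there is none. In a *steal*, an idle processor receives an arbitrary task from another processor's queue.

A *run* consists of the nodes a processor executes from the moment it starts the computation, or a stolen task, until it is next idle. The $S+1$ runs partition the nodes.

**Lemma 4.1.** *(a) Every node of a run is reachable from the run's first node by a directed path within the run. (b) The nodes of a run are executed in increasing order.*

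*Proof.* (a) A run starts with an empty queue. So each later node either follows the previously executed node along an edge, or is the right child of a fork executed in the same run.

(b) List the nodes already executed in the run, then the current node $z$, then the first nodes of the queued tasks from rear to head. We show that this list stays increasing. Steals only delete entries. Executing $z$ inserts directly after $z$, in increasing order, the successors that it makes ready.

Suppose the queue is nonempty. Let its rear task start at $y$ and have fork $f$. Then $f<z<y$, so $z$ is in the left branch of $f$. The only edge leaving that branch goes to the join of $f$, which is not ready while $y$ is queued. Hence the inserted nodes lie between $z$ and $y$. ∎

A run need not be an interval. The next example adds memory accesses to the schedule in [5, Section 4.2].

**Example 4.2.** Let $D_0$ be the parallel composition of two nodes. Form $D_i$ by composing $D_{i-1}$, on the left, in parallel with a node $y_i$, and then appending a node $z_i$. The only accesses are reads of block $i$ by $y_i$ and $z_i$, so $D_n$ has $Q=n$.

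Let the right branch of $D_0$ be stolen, and let it finish after the original processor has executed every $y_i$. The thief then executes every $z_i$, and $C(1)=2n$. Thus the coefficient of $Q$ in Theorem 2.1 cannot be reduced.

## 5 The Cache Miss Analysis

### 5.1 Runs and Fragments

Cut the sequential order just before the first node and just after the last node of every run. Call the resulting intervals *fragments*. Two of the $2S+2$ cuts are at the ends of $[1,N]$, so there are at most $2S+1$ fragments.

**Lemma 5.1.** *At most two runs meet any fragment.*

*Proof.* Let $I=[i,j]$ be a fragment; we may assume $i<j$. No cut falls inside $I$, so every run that meets $I$ begins at or before $i$ and ends at or after $j$.

Let $u$ be the smallest task containing $I$. Let it be composed from $u_1$ and $u_2$, and let $s$ be its first node. Put $v=u$ if $j$ is the last node of $u$, and $v=u_1$ otherwise. Let $t$ be the last node of $v$. Since runs are disjoint, it suffices to show that every run meeting $I$ contains $s$ or $t$.

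Suppose a run $R$ meets $I$ and avoids $s$. By Lemma 4.1(a) and Fact 3.1, $R$ begins inside $u$, and hence in $(s,i]$.

We claim that $R$ begins in $v$ and that $t\le j$. This is clear if $v=u$. Otherwise $I$ contains neither the first nor the last node of $u$, so the minimality of $u$ forces $i\in u_1$ and $j\in u_2$. Then $(s,i]\subseteq u_1$ and $t<j$, as claimed.

So the path within $R$ from its first node to its last starts in $v$ and ends at or beyond $t$. By Fact 3.1 it contains $t$. ∎

### 5.2 Proof of Theorem 2.1

Let $b(I)$ be the number of distinct blocks accessed by an interval $I$.

**Lemma 5.2.** *With the sum taken over all fragments except the first,*
$$C(S)\le 2Q+2\sum_I\min\{M/B,\ b(I)\}.$$

*Proof.* Let $Q_I$ be the number of misses that the sequential execution incurs in fragment $I$. If a run $R$ meets $I$, then by Lemma 4.1(b) its processor executes $R\cap I$ consecutively and in sequential order.

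Let that processor first load those blocks accessed by $I$ that the sequential cache holds at the start of $I$. There are at most $\min\{M/B,b(I)\}$ of them, and none for the first fragment. Let it then copy the loads and evictions that the sequential execution makes during $I$. This serves all accesses of $R\cap I$ with at most $Q_I$ further loads.

The optimal policy does no worse, since an early load can be deferred until the block is needed. Summing over the at most two runs that meet each fragment gives the bound. ∎

The sum has at most $2S$ terms, each at most $M/B$. This proves Theorem 2.1. ∎

## 6 The HBP Analysis

It remains to bound $\sum_I b(I)$, which concerns only the sequential execution.

### 6.1 Data Layout

The *own nodes* of a recursive task $\tau$ are those in none of its calls. Its *shared data* are its input and output together with the variables it declares, including the arrays of its Type 1 constituents. A *BP subtask* is a leaf of a BP task, or the portion from one of its forks to the matching join.

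The following conditions are stated or used in [5, Sections 6.2–6.3 and Appendix B].

1. **Stack.** Declared variables are kept in frames on the execution stack. The frame of a fork or leaf has $O(1)$ words, and is accessed only by that node, its join, and its children in the fork tree. Apart from their roots, the fork and join trees around a collection of calls access no shared data.
2. **BP size.** A BP subtask with $r$ leaves has size $\Theta(r)$.
3. **Dispersal.** The shared data of $\tau$ accessed by one of its BP subtasks of size $r$, or by consecutive calls of total size $r$ in one constituent, lie in $O(r/B+\sqrt r)$ blocks.

Since $\sqrt r\le r/B+B$, the bound in Condition 3 is $O(r/B+B)$. We adopt the normalization that a variable which is never accessed is not allocated.

A recursive task $\tau$ has $O(x(\tau))$ own nodes, by Condition 2 and the bound on its number of calls. Each variable it declares is accessed by an own node or counted in the size of a call. Hence
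$$\text{the frames of }\tau\text{ and of its own nodes occupy }O(x(\tau))\text{ words.}\tag{1}$$

### 6.2 The Blocks Accessed by an Interval

Call a fork of a BP task, and its join, *heavy* if the subtask they delimit has size greater than $B^2$. Give each heavy node weight $B^2$, every other node weight $1$, and each call $\sigma$ weight $|\sigma|$.

**Lemma 6.1.** *The own nodes and calls of $\tau$ have total weight $O(x(\tau))$.*

*Proof.* Only the heavy nodes need an argument. Let $\mu$ be a BP constituent whose sizes shrink by the factor $\beta<1$. For $i\ge0$, its subtasks with size in $(B^2/\beta^{i},\,B^2/\beta^{i+1}]$ are pairwise disjoint. By Condition 2 there are $O(\beta^i|\mu|/B^2)$ of them. Summing over $i$ shows that $\mu$ has $O(|\mu|/B^2)$ heavy nodes. ∎

For an interval $I$ we define:

- $\tau_I$, the smallest recursive task containing $I$;
- $w(I)$, the total weight of the own nodes and calls of $\tau_I$ that meet $I$;
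- $\rho_I$, a task of largest extended size among the recursive tasks that lie properly inside $\tau_I$ and meet $I$. If there is none, terms involving $\rho_I$ are omitted.

**Lemma 6.2.** $\displaystyle b(I)=O\Big(\frac{w(I)+x(\rho_I)}{B}+B\Big).$

*Proof.* Since $\tau_I$ has $O(1)$ constituents, it suffices to consider the part of $I$ within one constituent $\mu$.

*Accesses to the shared data of $\tau_I$.* If $\mu$ consists of calls, those that meet $I$ are consecutive, and Condition 3 gives $O(w(I)/B+B)$ blocks.

If $\mu$ is a BP task, deleting its heavy nodes leaves subtasks of size $O(B^2)$, each accessing $O(B)$ blocks of shared data. Each of these subtasks, unless it is all of $\mu$, is a branch of a heavy fork and so is next to a heavy node in sequential order. Thus no three of them are consecutive. If $I$ contains $g$ heavy nodes of $\mu$, it therefore meets at most $2g+2$ of the subtasks. The number of blocks is $O((g+1)B)=O(w(I)/B+B)$.

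*All other accesses.* These go to frames created within $\mu$. Let $h$ be the stack height, not counting the frames of the current call of $\tau_I$, if any, or of its descendants. Within $\mu$, $h$ changes only at own nodes of $\tau_I$, and by $O(1)$ each time. So it varies by $O(w(I))$. By Condition 1, none of these accesses is more than $O(1)$ words below $h$.

Above $h$ lie the frames of a chain of open recursive tasks $\sigma_1\supset\sigma_2\supset\cdots$. They all meet $I$, so $x(\sigma_i)\le x(\rho_I)$. Along the chain the type drops fewer than $k$ times, and at every other step $x$ shrinks by the factor $\alpha$. By (1), the chain occupies $O(\sum_i x(\sigma_i))=O(x(\rho_I))$ words.

These accesses therefore fall within $O(w(I)+x(\rho_I)+1)$ consecutive words. ∎

### 6.3 Overall HBP Analysis

**Lemma 6.3.** *For any $K$ disjoint intervals there is a set $T$ of at most $2K$ recursive tasks such that*
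$$\sum_I b(I)=O\Big(\sum_{\tau\in T}\frac{x(\tau)}B+K\cdot B\Big).$$

*Proof.* Let $T$ consist of all the $\tau_I$ and $\rho_I$. If a task meets $I$ without containing it, then $I$ includes the task's first or last node. For a given task this happens for at most two of the intervals.

By the minimality of $\tau_I$, each task therefore serves as $\rho_I$ at most twice, and each call contributes to at most two of the $w(I)$. Each own node contributes to at most one. Lemma 6.1 now gives
$$\sum_I\big(w(I)+x(\rho_I)\big)=O\Big(\sum_{\tau\in T}x(\tau)\Big),$$
and Lemma 6.2 completes the proof. ∎

*Proof of Theorem 2.2.* Apply Lemma 6.3 to the at most $2S$ fragments in the sum of Lemma 5.2. This gives (ii).

If $k=1$, the only recursive task is the whole computation $\mathcal A$. Each of the $O(1)$ sizes that make up $x(\mathcal A)$ counts distinct words that the sequential execution must load, and so is at most $QB$. Hence $x(\mathcal A)/B=O(Q)$, which gives (i). ∎

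*Remark.* Suppose $k=1$ and Condition 3 holds with $O(r/B+1)$ blocks. Replacing $B^2$ by $B$ in Section 6.2 gives $b(I)=O(w(I)/B+1)$, and hence $C(S)=O(Q+S)$. This is the sharper bound of [5] for scans and prefix sums.

## Appendix A: Relocated Execution Stacks

In the run-time system of [5], a separate stack is given to the whole computation, to each stolen task, and to each *pseudo-stolen* task. The last is an unstolen task that was ahead of a stolen one in a queue. Frames then have different addresses than in the sequential execution.

We bound the effect by combining the observation of [4, Lemma 3.1] with the phase argument of [10]. We assume that $M/B$ exceeds a suitable constant, and make two assumptions about the implementation.

- The shared data of a recursive task lie in global memory and $O(1)$ frames. The argument in [4] also uses such a bound.
- A processor that needs a new stack reuses the free stack it emptied most recently. This takes the place of the convention in [5] that blocks of newly declared variables incur no reload cost.

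Write $Q(M')$ for the sequential cost with cache size $M'$. The quantity $b(\cdot)$ still refers to the sequential layout.

**Lemma A.1.** *Under these assumptions and those of Theorem 2.2, an execution with $S\ge1$ steals and relocated stacks incurs $O(Q(\varepsilon M)+\sum_I b(I))$ misses, for a constant $\varepsilon>0$ and a partition of $[1,N]$ into $O(S)$ intervals $I$.*

*Proof.* Call a pseudo-stolen task *minor* if it contains no stolen task. Call every other task that has its own stack *major*. By the ordering in the proof of Lemma 4.1, the left sibling of a pseudo-stolen task contains a stolen task. At most $S-1$ forks have a stolen task within each branch, so there are at most $2S$ major tasks.

Refine the fragments by cutting at both ends of every major task. Each resulting interval $I$ meets at most two runs, and all its nodes have the same innermost major task $\kappa$.

Outside the stacks of minor tasks, $I$ accesses only global memory, $O(1)$ frames created before $\kappa$, and the stack of $\kappa$. Each of these $O(1)$ regions is a translate of its sequential counterpart, as is the stack of any one minor task. Translation at most doubles a block count.

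Let $R$ be a run and $J$ a contiguous part of the access sequence of $I$. At most two minor tasks overlap $J$ partially. Those that $R$ executes wholly within $J$ all use initial portions of one reused stack. Each portion has at most $b(J)\cdot B$ words, because every allocated word is accessed. Hence during $J$ the run $R$ accesses at most $c\cdot b(J)$ blocks of the relocated layout, for a constant $c$.

Put $m=2\lfloor M/(2cB)\rfloor$. Split the access sequence of $I$ greedily into phases $J$ with $b(J)=m$, except that the last may have fewer blocks. What $R$ accesses in a phase fits in its cache, so the phase costs $R$ at most $c\cdot b(J)$ misses.

Each full phase costs at least $m/2$ misses in a sequential execution whose cache holds $m/2$ blocks. So the full phases of all the intervals together cost $O(Q(mB/2))$. The last phase of $I$ costs $O(b(I))$. ∎

Lemma 6.3 applies to this partition unchanged. Under the regularity condition $Q(\varepsilon M)=O(Q(M))$ of [6], Theorem 2.2 therefore holds for these relocated stacks as well, with $l=O(S)$ and with $O(Q)$ in place of $2Q$.
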